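\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}{\mathbf{1}}

\title{The price of a growing sieve in logistic regression over càdlàg functions with bounded sectional variation norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider logistic regression over the càdlàg functions on $[0,1]^d$ with sectional variation norm at most $a$. \citet{BvdL} bound the loss-based dissimilarity between the empirical risk minimizer and the best function in this ball by $e^{a/2}n^{-1/3}$, up to logarithms. We determine how far this can be improved, for fixed $d$ and all $1\le a\le n$, up to powers of $\log n$.

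If the true log-odds lie in the ball, or if $d=1$, the optimal rate is $(a/n)^{1/3}$. If $d\ge2$ and the true log-odds are unrestricted, the optimal rate among estimators with values in the ball is $\min\{e^{a/6}(a/n)^{1/3},(a/n)^{1/4}\}$. The empirical risk minimizer attains these rates. In the last setting, therefore, no such estimator beats $n^{-1/4}$ by a power of $n$ in the worst case once $a\ge\frac12\log n$.

We also show that the empirical risk minimizer over the ball of radius $a+1$ competes with the ball of radius $a$ without any exponential factor, under every distribution.
\end{abstract}

\section{Introduction}

\paragraph{Logistic regression setting.} We observe $n\ge2$ independent copies $O_1,\dots,O_n$ of a pair $O=(X,Y)\in[0,1]^d\times\{0,1\}$ with distribution $P_0$, and write $P_n$ for their empirical distribution. Let $\sigma(u)=1/(1+e^{-u})$. The true log-odds function $\theta_0$ is given by $\sigma(\theta_0(x))=P_0(Y=1\mid X=x)$. The loss of a function $\theta$ is
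\[
L(\theta)(x,y)=\log(1+e^{\theta(x)})-y\theta(x).
\]
The dimension $d$ is fixed. Constants hidden in $\lesssim$ and $\asymp$ depend at most on $d$. We use $\approx$ for equality up to a factor $C(\log n)^{C}$, where $C$ depends only on $d$.

\paragraph{Sieve, target and estimator.} Let $\Theta_a$ be the set of càdlàg functions with sectional variation norm $\|\theta\|_v\le a$. These are exactly the functions $\theta(x)=\nu([0,x])$ with $\nu$ a signed measure on $[0,1]^d$ of total variation at most $a$, and $\|\theta\|_v$ is the total variation of $\nu$ \citep{GvdLW,AD}. In particular, $\|\theta\|_\infty\le\|\theta\|_v$. We denote by $\hat\theta_{n,a}$ any measurable minimizer of $P_nL$ over $\Theta_a$. An estimator is \emph{proper} if it takes its values in $\Theta_a$. A sieve is obtained by letting $a$ grow with $n$.

Let $\bar\Theta_a$ be the closure of $\Theta_a$ in $L_2(P_0)$. The risk $P_0L$ is continuous and strongly convex on this set, so it has a unique minimizer $\theta_a^*$ there, of which we fix a version bounded by $a$. We study the excess risk
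\[
\E_a(\theta)=P_0L(\theta)-P_0L(\theta_a^*).
\]
For $\theta\in\Theta_a$, its square root is the loss-based dissimilarity of \citet{BvdL}. Since $\sigma'\ge e^{-a}/4$ on $[-a,a]$, we have, as in the proof of their proposition 6,
\begin{equation}\label{eq:strong}
\|\theta-\theta_a^*\|_{P_0,2}^2\le 8e^a\,\E_a(\theta),\qquad\theta\in\Theta_a.
\end{equation}

\paragraph{Rates of convergence.} Up to the factor $(\log n)^{2(d-1)/3}$, corollary 2 of \citet{BvdL} gives the rate $e^{a/2}n^{-1/3}$ for $\E_a(\hat\theta_{n,a})^{1/2}$ and the rate $e^{a}n^{-1/3}$ for $\|\hat\theta_{n,a}-\theta_a^*\|_{P_0,2}$. Their main theorem assumes that $\theta_0$ eventually belongs to the sieve, but the proof uses this only to identify $\theta_a^*$ with $\theta_0$. We find the minimax rate with and without that assumption. For proper estimators and $1\le a\le n$, it is as follows, up to powers of $\log n$.
\begin{center}
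\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Distributions & Dimension & Minimax dissimilarity\\
\hline
$\theta_0\in\Theta_a$ & $d\ge1$ & $(a/n)^{1/3}$\\
all & $d=1$ & $(a/n)^{1/3}$\\
all & $d\ge2$ & $\min\{e^{a/6}(a/n)^{1/3},\ (a/n)^{1/4}\}$\\
\hline
\end{tabular}
\end{center}
For $a=\gamma\log n$, the last rate is $n^{-1/3+\gamma/6}$ if $\gamma\le1/2$ and $n^{-1/4}$ otherwise. So the power of $n$ changes between $d=1$ and $d=2$. The rate $n^{-1/4}$ matters because beating it is the original motivation for the highly adaptive lasso \citep{vdL}. In the setting of the last row, and for $a\le\log n$, we also show that the optimal $L_2$ rate is $\min\{1,e^{2a/3}n^{-1/3}\}$.

\paragraph{Where the exponential factor comes from.} On an interval, truncating a function does not increase its variation. On a square it can. The norm constraint can then push $\theta_a^*$ up to almost $a$ at points where both labels are frequent, even if $\theta_0$ is bounded by a constant. At such points the loss is noisy and its curvature is only about $e^{-a}$.

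\paragraph{Related work and contributions.} Upper and lower bounds for least squares under Hardy--Krause and related constraints are given by \citet{FGS} and \citet{KG}. The square loss has constant curvature, so our question does not arise there. \citet{vdG} proves sharp oracle inequalities for logistic regression with a total variation penalty in dimension one, with constants exponential in a bound on the log-odds. In well-specified models, Hellinger arguments are a classical way to avoid curvature constants \citep{WS}.

The closest lower bound is that of \citet{HKL}, for linear logistic regression over a Euclidean ball of radius $D$ and $n=O(e^D)$. With two or more parameters, proper learners have excess risk at least of order $\sqrt{D/n}$, whereas the rate in $n$ is $n^{-2/3}$ with one parameter. See \citet{MDV} for other losses. We borrow from \citet{HKL} the idea of balancing two badly misclassified points at which the loss is almost linear. Their example chooses the lengths and directions of the feature vectors. Our features are indicators of orthants, and the exact exponent requires polynomially many such pairs that share one variation budget. For linear models, \citet{Foster} and \citet{MG} avoid exponential factors with predictors that lie outside the logistic model.

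Our contributions are the matching bounds above, the construction behind the lower bound, and the proof that one extra unit of variation is enough to remove the exponential factor. We do not optimize logarithms: for fixed $a$, our power of $\log n$ is worse than that of \citet{BvdL}. When $\theta_0\notin\Theta_a$ there is also an approximation error, which we do not study.

\section{Entropy of the sieve and a maximal inequality}

We work with covers in the maximum norm on the sample, which require no assumption on the distribution of $X$.

\begin{proposition}\label{prop:entropy}
For all $x_1,\dots,x_n\in[0,1]^d$ and $a,\gamma>0$, the set $\{(\theta(x_i))_{i\le n}:\theta\in\Theta_a\}$ has a $\gamma$-cover for $\|\cdot\|_\infty$ whose log-cardinality is $\lesssim(a/\gamma)(\log n)^{2d+1}$.
\end{proposition}

An entropy of order $1/\gamma$ allows us to localize the empirical process in $L_1$ rather than in $L_2$. From now on, let
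\[
g_\theta=L(\theta)-L(\theta_a^*),\qquad \epsilon_n=\frac{a(\log n)^{2d+2}}{n}.
\]

\begin{proposition}\label{prop:maximal}
For every $P_0$, $a>0$ and $0<s\le1$,
\[
E\sup_{\theta\in\Theta_a}\big\{(P_0-P_n)g_\theta-sP_0|g_\theta|\big\}\lesssim\epsilon_n/s.
\]
\end{proposition}

\section{Rate of convergence in terms of the exponential risk}

The three rates in the table are cases of a single bound, which involves the following quantity.

\begin{definition}[Exponential risk]
Let $W_a(P_0)=P_0\,e^{L(\theta_a^*)}$.
\end{definition}

This is the mean reciprocal of the probability that $\theta_a^*$ assigns to the observed label. Define
\[
\psi_n(a,W)=\min\big\{(a/n)^{1/2},\ W^{1/3}(a/n)^{2/3}\big\}.
\]

\begin{theorem}\label{thm:upper}
For every $d\ge1$, $a>0$ and $P_0$,
\[
E\,\E_a(\hat\theta_{n,a})\lesssim\min\big\{\epsilon_n^{1/2},\ W_a(P_0)^{1/3}\epsilon_n^{2/3}\big\}+\epsilon_n .
\]
In particular, if $a\le n$, then $E\,\E_a(\hat\theta_{n,a})\lesssim(\log n)^{2d+2}\psi_n(a,W_a(P_0))$.
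\end{theorem}

\begin{proposition}\label{prop:W}
We always have $W_a(P_0)\le1+e^a$. If $\theta_0\in\Theta_a$, then $W_a(P_0)=2$. If $d=1$, then $W_a(P_0)\le2$ for every $P_0$.
\end{proposition}

\section{Lower bounds}\label{sec:lower}

In this section $c$ denotes a positive absolute constant.

\subsection{Sharpness of theorem \ref{thm:upper}}

We first record the standard lower bound for the well-specified model.

\begin{proposition}\label{prop:well}
Let $d\ge1$ and $1\le a\le n$. For every estimator $\tilde\theta$, proper or not, there is a $P_0$ with $X$ uniform, $\theta_0\in\Theta_a$ and $\|\theta_0\|_\infty\le1$, under which $\E_a(\tilde\theta)\ge c(a/n)^{2/3}$ with probability at least $c$.
\end{proposition}

Our main result shows that theorem \ref{thm:upper} is sharp, up to logarithms, jointly in $n$, $a$ and $W$. Let $\mathcal M$ be the set of distributions for which $X$ has a Lebesgue density bounded by $3$ and $\theta_0$ is a càdlàg step function with $\|\theta_0\|_\infty\le3$.

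\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $1\le a\le n$.
\begin{itemize}
\item[(i)] Let $2\le W\le1+e^a$. For every proper estimator $\tilde\theta$, there is a $P_0\in\mathcal M$ with $W_a(P_0)\le W$ under which, with probability at least $c$,
\[
\E_a(\tilde\theta)\ge c(\log n)^{-2}\,\psi_n(a,W).
\]
\item[(ii)] For every estimator $\tilde\theta$, proper or not, there is a $P_0\in\mathcal M$ under which, with probability at least $c$,
\[
\|\tilde\theta-\theta_a^*\|^2_{P_0,2}\ge c(\log n)^{-2}\min\{1,\ e^{4a/3}(a/n)^{2/3}\}.
\]
\end{itemize}
\end{theorem}

Combining the above results gives the minimax rates. The upper bound in the last item uses \eqref{eq:strong} and $\|\hat\theta_{n,a}-\theta_a^*\|_\infty\le2a$.

\begin{corollary}
Let $1\le a\le n$ and $\mathcal R=\inf_{\tilde\theta}\sup_{P_0}E\,\E_a(\tilde\theta)$, where the infimum is over proper estimators.
\begin{itemize}
\item If $P_0$ ranges over the distributions with $\theta_0\in\Theta_a$, or if $d=1$ and $P_0$ is unrestricted, then $\mathcal R\approx(a/n)^{2/3}$.
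\item If $d\ge2$ and $P_0$ ranges over $\mathcal M$ or is unrestricted, then $\mathcal R\approx\min\{(a/n)^{1/2},\,e^{a/3}(a/n)^{2/3}\}$.
\item If $d\ge2$, $a\le\log n$ and $P_0$ is unrestricted, the minimax value of $E\|\tilde\theta-\theta_a^*\|_{P_0,2}^2$ over all estimators is $\approx\min\{1,\,e^{4a/3}n^{-2/3}\}$.
\end{itemize}
In each case $\hat\theta_{n,a}$ attains the rate.
\end{corollary}

\subsection{Uniform covariates}

The covariate densities used for theorem \ref{thm:lower} may vanish on part of the cube. The slow rate also occurs under the uniform design, for a somewhat larger radius. We do not determine the exact rate under this design for smaller $a$.

\begin{theorem}\label{thm:uniform}
Let $d\ge2$ and $6+2\log n\le a\le n$. For every proper estimator $\tilde\theta$, there is a $P_0$ with $X$ uniform on $[0,1]^d$ under which $\E_a(\tilde\theta)\ge c(\log n)^{-2}(a/n)^{1/2}$ with probability at least $c$.
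\end{theorem}

\subsection{A distribution that does not depend on $n$}

The bounds of \citet{BvdL} are $O_P$ statements for a fixed distribution. The exponential factor persists in that formulation.

\begin{theorem}\label{thm:fixed}
Let $d\ge2$, $a_n\to\infty$ and $a_n=o(n)$. Let $\tilde\theta_n$ be any estimators with values in $\Theta_{a_n}$. There is a single $P_0$, with covariate density bounded by $4$ and $\|\theta_0\|_\infty\le3$, such that for infinitely many $n$, with probability at least $c$,
\[
\E_{a_n}(\tilde\theta_n)\ge(\log n)^{-3}\,\psi_n(a_n,e^{a_n}).
\]
\end{theorem}

Here $\theta_0$ is only claimed to be bounded and measurable. If it had finite variation norm, it would eventually lie in the sieve, and theorem \ref{thm:upper} would apply with $W=2$.

\section{Enlarging the ball by one unit}

In theorem \ref{thm:lower}(i), the restriction to proper estimators is essential, and a small relaxation of it restores the fast rate.

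\begin{theorem}\label{thm:enlarge}
For every $d\ge1$, $a\ge1$ and $P_0$,
\[
E\,P_0L(\hat\theta_{n,a+1})-\inf_{\theta\in\Theta_a}P_0L(\theta)\lesssim\epsilon_n^{2/3}+a^{d+1}\epsilon_n .
\]
\end{theorem}

For $a\le n^{1/(3d+4)}$ the right-hand side is $\approx(a/n)^{2/3}$, which is optimal among all estimators by proposition \ref{prop:well}. For instance, let $d\ge2$ and $a=\frac12\log n$. Up to logarithms, every proper estimator has worst-case excess risk at least $n^{-1/2}$, while $\hat\theta_{n,a+1}$ achieves $n^{-2/3}$ against the same benchmark.

\begin{thebibliography}{99}
\bibitem[Aistleitner and Dick(2015)]{AD} C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arithmetica}, 167, 2015.
\bibitem[Basu and Owen(2016)]{BO} K. Basu and A. B. Owen. Transformations and Hardy--Krause variation. \emph{SIAM Journal on Numerical Analysis}, 54, 2016.
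\bibitem[Bibaut and van der Laan(2019)]{BvdL} A. F. Bibaut and M. J. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244, 2019.
\bibitem[Fang et al.(2021)]{FGS} B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Foster et al.(2018)]{Foster} D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem[Gill et al.(1995)]{GvdLW} R. D. Gill, M. J. van der Laan and J. A. Wellner. Inefficient estimators of the bivariate survival function for three models. \emph{Annales de l'IHP, Probabilités et Statistiques}, 31, 1995.
\bibitem[Hazan et al.(2014)]{HKL} E. Hazan, T. Koren and K. Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. \emph{COLT}, 2014.
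\bibitem[Ki and Guntuboyina(2026)]{KG} D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
\bibitem[Liang et al.(2015)]{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Marsden et al.(2021)]{MDV} A. Marsden, J. Duchi and G. Valiant. On misspecification in prediction problems and robustness via improper learning. arXiv:2101.05234, 2021.
\bibitem[Mourtada and Ga\"iffas(2022)]{MG} J. Mourtada and S. Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Tsybakov(2009)]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van de Geer(2020)]{vdG} S. van de Geer. Logistic regression with total variation regularization. arXiv:2003.02678, 2020.
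\bibitem[van der Laan(2017)]{vdL} M. J. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{International Journal of Biostatistics}, 13, 2017.
\bibitem[Wong and Shen(1995)]{WS} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 1995.
\end{thebibliography}

\appendix

\section{Proofs of the entropy bound and of the maximal inequality}

\begin{proof}[Proof of proposition \ref{prop:entropy}]
We use the usual dyadic decomposition of orthants. For $l\le d$, let $k_l(t)=\#\{i:x_{i,l}<t_l\}$. Then $t_l\le x_{i,l}$ if and only if $k_l(t)\le k_l(x_i)$. Push $\nu$ forward by $(k_1,\dots,k_d)$ to a measure $\nu'$ on $\{0,\dots,2^{J-1}-1\}^d$, where $J=1+\lceil\log_2(n+1)\rceil$.

This grid has fewer than $2^{Jd}$ dyadic boxes $B$, and each point lies in $J^d$ of them. Hence $\sum_B|\nu'(B)|\le aJ^d$. Each $\theta(x_i)$ is the sum of $\nu'(B)$ over a set of at most $J^d$ boxes that does not depend on $\nu$.

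Round every $\nu'(B)$ toward zero to a multiple of $\gamma/J^d$. This changes each of these sums by at most $\gamma$. The rounded values are described by an integer vector with $\ell_1$ norm at most $m=\lfloor aJ^{2d}/\gamma\rfloor$. Such a vector is a sum of $m$ vectors, each zero or a signed coordinate vector. So there are at most $2^{(Jd+1)m}$ possibilities.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:maximal}]
We use symmetrization with an offset, as in \citet{LRS}, but our offset is linear. All suprema below are measurable, since they can be restricted to measures $\nu$ with finitely many rational atoms and rational weights. Let $\xi_1,\dots,\xi_n$ be independent random signs.

\paragraph{Step 1: Chaining.} Let $\mathcal T\subseteq[-2a,2a]^n$ have, for each $\gamma>0$, a $\gamma$-cover for $\|\cdot\|_\infty$ with at most $e^{D/\gamma}$ elements. With $J=\lceil\log_2n\rceil$, we claim that
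\begin{equation}\label{eq:chain}
E\sup_{u\in\mathcal T}\big\{\langle\xi,u\rangle-s\|u\|_1\big\}\le162JD/s+6a.
\end{equation}
Let $\gamma_j=2a2^{-j}$. Given $u$, take a point of the $\gamma_j$-cover within $\gamma_j$ of $u$, and set to zero its coordinates of absolute value at most $2\gamma_j$. Call the result $u^j$. Then $\|u^j-u\|_\infty\le3\gamma_j$, and $u^j_i=0$ whenever $|u_i|\le\gamma_j$. In particular $u^0=0$. The increment $z^j=u^j-u^{j-1}$ takes at most $e^{2D/\gamma_j}$ values and satisfies $|z^j_i|\le9\gamma_j\ind\{|u_i|>\gamma_j\}$. With $t_j=s/(162\gamma_j)$,
\[
\sum_{j=1}^Jt_j\|z^j\|_2^2\le\frac s2\sum_i\sum_{j:\gamma_j<|u_i|}\gamma_j\le s\|u\|_1 .
\]
It follows that
\[
\langle\xi,u\rangle-s\|u\|_1\le3n\gamma_J+\sum_{j=1}^J\big\{\langle\xi,z^j\rangle-t_j\|z^j\|_2^2\big\}.
\]
For any $z$ we have $E\exp(2t\langle\xi,z\rangle-2t^2\|z\|_2^2)\le1$. By Jensen's inequality, the expected maximum of $\langle\xi,z\rangle-t\|z\|_2^2$ over $N$ vectors is therefore at most $(\log N)/(2t)$. So each $j$ contributes at most $162D/s$, and $3n\gamma_J\le6a$. This proves \eqref{eq:chain}.

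\paragraph{Step 2: Symmetrization.} Let $g_\theta^+$ and $g_\theta^-$ be the positive and negative parts of $g_\theta$. For $s\le1/2$, put
\[
Z^\pm=\sup_{\theta\in\Theta_a}\big\{\pm(P_0-P_n)g_\theta^\pm-s(P_0+P_n)g_\theta^\pm\big\}.
\]
By Jensen's inequality, $EZ^\pm$ can only increase if $P_0$ is replaced by the empirical distribution of a second sample. The term with coefficient $s$ is unchanged when observations are exchanged between the two samples. Hence
\[
EZ^\pm\le\frac2n\,E\sup_{\theta\in\Theta_a}\sum_i(\xi_i-s)g_\theta^\pm(O_i).
\]
Each $g_\theta^\pm(O_i)$ lies in $[0,2a]$ and is a $1$-Lipschitz function of $\theta(X_i)$. Proposition \ref{prop:entropy} and \eqref{eq:chain} thus give $EZ^\pm\lesssim\epsilon_n/s$. Rearranging the definition of $Z^\pm$ yields
\[
(1\pm s)\cdot\big(\pm(P_0-P_n)g_\theta^\pm\big)\le2sP_0g_\theta^\pm+Z^\pm .
\]
Therefore $(P_0-P_n)g_\theta\le4sP_0|g_\theta|+Z^+/(1+s)+Z^-/(1-s)$. Replacing $s$ by $s/4$ completes the proof.
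\end{proof}

\section{Proofs of theorem \ref{thm:upper} and proposition \ref{prop:W}}\label{app:upper}

\subsection{Overview and preliminary lemma}

Since $P_0|g_\theta|=\E_a(\theta)+2P_0g_\theta^-$, we only need to control the negative part of $g_\theta$. Let
\[
U=(2Y-1)\theta_a^*(X),\qquad w=e^{L(\theta_a^*)}=1+e^{-U}.
\]

\begin{lemma}\label{lem:curv}
For every $\theta\in\Theta_a$, we have $g_\theta^-\le\log w$ and $P_0[(g_\theta^-)^2/w]\le2\E_a(\theta)$.
\end{lemma}

\begin{proof}
The first claim holds because $L(\theta)\ge0$. Let $p=1/w$, $q=1-p$ and $z=U-(2Y-1)\theta(X)$. The loss of $\theta_a^*+t(\theta-\theta_a^*)$ minus that of $\theta_a^*$ is $\log(p+qe^{tz})$. Differentiating at $t=0$ and using the optimality of $\theta_a^*$ gives $P_0[qz]\ge0$. Taking $t=1$ gives $g_\theta-qz=B(g_\theta)$, where, for $g>\log p$,
\[
B(g)=g-q\log\frac{e^g-p}{q},\qquad B(0)=0,\qquad B'(g)=\frac{p(e^g-1)}{e^g-p}.
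\]
For $g\ge0$ we have $B'(g)\ge0$. For $g<0$ we have $-B'(g)\ge p(e^{-g}-1)\ge p|g|$. So $B(g)\ge p(g^-)^2/2$, and $\E_a(\theta)\ge P_0B(g_\theta)$ proves the second claim.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Write $g$ and $\E$ for $g_\theta$ and $\E_a(\theta)$ at $\theta=\hat\theta_{n,a}$, and let $W=W_a(P_0)$. The function $\theta_a^*$ is a $P_0$-almost sure limit of elements of $\Theta_a$, so $P_ng\le0$ almost surely. Proposition \ref{prop:maximal} then gives $E\,\E\le sE\,\E+2sE\,P_0g^-+C\epsilon_n/s$, with $C$ depending only on $d$. Hence, for $0<s\le1/2$,
\begin{equation}\label{eq:basic}
E\,\E\le4s\,E\,P_0g^-+2C\epsilon_n/s.
\end{equation}
First, $P_0g^-\le P_0L(\theta_a^*)\le P_0L(0)=\log2$. Taking $s=\frac12\min\{1,\epsilon_n^{1/2}\}$ gives $E\,\E\lesssim\epsilon_n^{1/2}+\epsilon_n$.

Second, lemma \ref{lem:curv} and the Cauchy--Schwarz inequality give $P_0g^-\le(2W\E)^{1/2}$. So $4sP_0g^-\le\E/2+16s^2W$, and $E\,\E\lesssim s^2W+\epsilon_n/s$. Taking $s=\frac12\min\{1,(\epsilon_n/W)^{1/3}\}$ gives $E\,\E\lesssim W^{1/3}\epsilon_n^{2/3}+\epsilon_n$.
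\end{proof}

\begin{proof}[Proof of proposition \ref{prop:W}]
The first claim follows from $|U|\le a$. If $\theta_0\in\Theta_a$, then $1/w$ is the true conditional probability of the observed label, so $E[w\mid X]=2$.

Let $d=1$. For $0\le t\le1/\cosh a$, the map $u\mapsto u-t\sinh u$ fixes $0$ and is $1$-Lipschitz on $[-a,a]$. In dimension one, $\|\theta\|_v$ is $|\theta(0)|$ plus the total variation of $\theta$. Composition with this map therefore preserves $\Theta_a$, and hence $\bar\Theta_a$. Differentiating the risk of $\theta_a^*-t\sinh\theta_a^*$ at $t=0$, we obtain
\[
0\le P_0\frac{\sinh U}{1+e^{U}}=P_0\frac{1-e^{-U}}2=\frac{2-W_a(P_0)}2.\qedhere
\]
\end{proof}

\section{Proofs of the results of section \ref{sec:lower}}

\subsection{Overview and preliminary lemmas}

We prescribe the risk minimizer $\vartheta$ and the residual $r=\sigma(\theta_0)-\sigma(\vartheta)$, and define the distribution from them. One residual will certify the optimality of a whole hypercube of functions $\vartheta_\omega$. The lemmas of this subsection are proved in subsection \ref{sub:tech}. Let
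\[
\kl(u,v)=\log(1+e^v)-\log(1+e^u)-\sigma(u)(v-u)\ge0 .
\]

\begin{lemma}\label{lem:cert}
Let $X$ have distribution $Q$, and let $P_0(Y=1\mid X)=\sigma(\vartheta(X))+r(X)$ with $\vartheta\in\Theta_a$. Suppose that, for some $\lambda\ge0$,
\begin{equation}\label{eq:cert}
\sup_{t\in[0,1]^d}|Q[r\ind_{[t,1]}]|\le\lambda\qquad\text{and}\qquad Q[r\vartheta]=\lambda a .
\end{equation}
Then $\theta_a^*=\vartheta$, and $\E_a(\theta)\ge Q\,\kl(\vartheta,\theta)$ for all $\theta\in\Theta_a$.
\end{lemma}

Appending independent uniform coordinates to $X$ preserves \eqref{eq:cert} and $\|\vartheta\|_v$. It is therefore enough to describe the constructions for theorems \ref{thm:lower}--\ref{thm:fixed} when $d=2$. The next lemma is a version of Assouad's method, valid in any dimension.

\begin{lemma}\label{lem:assouad}
Let $H\ge0$ and $0<\tau\le1$. Let $D_1,\dots,D_M$ be disjoint sets of $Q$-measure $p$, and let $|h_k|=\ind_{D_k}$ hold $Q$-almost surely. Let $\vartheta$ be bounded, and put $\vartheta_\omega=\vartheta+\tau\sum_k\omega_kh_k$ for $\omega\in\{-1,1\}^M$. Let $P_\omega$ be a distribution with $X\sim Q$ and $P_\omega(Y=1\mid X)=\sigma(\vartheta_\omega(X))+r(X)$. Suppose that on every $D_k$ these probabilities lie in $[1/32,31/32]$ and $|\vartheta-H|\le1$. Suppose also that
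\[
np\tau^2e^{-2H}\le A .
\]
Then for every estimator $\tilde\theta$ there is an $\omega$ such that, with probability at least $c_A$ under $P_\omega$,
\[
Q\,\kl(\vartheta_\omega,\tilde\theta)\ge c_AMp\tau^2e^{-H}\qquad\text{and}\qquad Q(\tilde\theta-\vartheta_\omega)^2\ge c_AMp\tau^2 .
\]
Here $c_A\in(0,1]$ depends only on $A$.
\end{lemma}

We will verify \eqref{eq:cert} on a grid. Divide the unit square into columns $i=0,1,\dots$ and rows $j=0,1,\dots$, numbered from the lower left and not necessarily of equal size. We identify an array indexed by the cells with the corresponding càdlàg step function. The measure of an array $\vartheta$ has an atom of weight
\[
(\partial\vartheta)_{ij}=\vartheta_{ij}-\vartheta_{i-1,j}-\vartheta_{i,j-1}+\vartheta_{i-1,j-1}
\]
at the lower left corner of cell $(i,j)$, where entries with a negative index are zero. Thus $\|\vartheta\|_v=\sum|\partial\vartheta|$.

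The \emph{tail sums} of an array $\rho$ are $G_{ij}=\sum_{i'\ge i,\,j'\ge j}\rho_{i'j'}$. We call $\rho$ a \emph{tile} if $|G|\le1$ and $G$ vanishes on row $0$ and column $0$. We say that $\vartheta$ is \emph{aligned} with the tile if $G_{ij}(\partial\vartheta)_{ij}=|(\partial\vartheta)_{ij}|$ for all $i,j$.

\begin{lemma}\label{lem:tile}
Let $\rho$ be a tile.
\begin{itemize}
\item[(i)] Suppose that $r$ and the density of $Q$ are constant on cells, and that the $Q$-integral of $r$ over cell $(i,j)$ is $\lambda\rho_{ij}$ for some $\lambda>0$. Then \eqref{eq:cert} holds for every aligned $\vartheta$ with $\|\vartheta\|_v=a$.
\item[(ii)] Stack copies of the grid vertically, turning the second, fourth, \dots\ upside down. Put $\rho$ on every copy, and an aligned array $\vartheta^{(l)}$ on copy $l$. Suppose that $\vartheta^{(2l-1)}$ and $\vartheta^{(2l)}$ have the same top row before turning. Then the stacked $\rho$ is a tile, and the stacked $\vartheta$ is aligned with it and has norm $\sum_l\|\vartheta^{(l)}\|_v$.
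\end{itemize}
\end{lemma}

For a rectangle of indices $R=[i_1,i_2]\times[j_1,j_2]$ with $i_1,j_1\ge1$, let $\Box R$ be the array equal to $1$ at $(i_1-1,j_1-1)$ and $(i_2,j_2)$, to $-1$ at $(i_1-1,j_2)$ and $(i_2,j_1-1)$, and to $0$ elsewhere. Its tail sums form the indicator of $R$.

\subsection{Proofs of proposition \ref{prop:well} and theorem \ref{thm:lower}}

\begin{proof}[Proof of proposition \ref{prop:well}]
Cut the cube along the first coordinate into $M=\lceil(na^2)^{1/3}\rceil$ equal slabs $D_k$. Take $Q$ uniform, $\vartheta=r=0$, $H=0$, $h_k=\ind_{D_k}$ and $\tau=a/(2M)\le1/2$. Then $\|\vartheta_\omega\|_v\le2M\tau=a$ and $np\tau^2\le1/4$. Under $P_\omega$ we have $\E_a(\theta)=Q\,\kl(\vartheta_\omega,\theta)$ for every $\theta$. Lemma \ref{lem:assouad} gives a lower bound of order $\tau^2\asymp(a/n)^{2/3}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
If $W<1+e$, part (i) follows from proposition \ref{prop:well}. Suppose that $W\ge1+e$, and take $W=1+e^a$ for part (ii). Set
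\[
H=\min\{\log(W-1),\ 1+\tfrac12\log(n/a)\},\qquad m=\lceil H\rceil,\qquad N=\lfloor a/H\rfloor,
\]
\[
K=\lceil(ne^{-2H}/a)^{1/3}\rceil,\qquad\tau=1/(6K).
\]
Then $1\le H\le\min\{a,2\log n\}$ and $N\asymp a/H$. Since $ne^{-2H}/a\ge e^{-2}$, we also have $K^3\asymp ne^{-2H}/a$.

\paragraph{Step 1: Construction of the tile.} Take columns $0,\dots,m+3$ and rows $0,\dots,m+4K+1$. Call rows $m+1,\dots,m+4K$ \emph{thin}, and split them into $K$ consecutive groups of four. The following table defines an array $\rho^\circ$ on every group, and an array $h_k$ on group $k$. Each vector lists the four rows from bottom to top, and both arrays vanish elsewhere.
\[
\begin{array}{c|ccccc}
\text{column}&1&2&3&4,\dots,m+2&m+3\\\hline
2K\rho^\circ&(-1,0,0,1)&(0,1,-1,0)&(1,0,1,0)&(0,0,0,0)&(0,-1,0,-1)\\
h_k&(0,-1,-1,0)&(1,0,0,1)&(0,-1,0,1)&(0,-1,0,1)&(0,-1,0,1)
\end{array}
\]
The only cells where both $\rho^\circ$ and $h_k$ are non-zero are the second and fourth cells of group $k$ in the last column. Let $D_k$ be their union.

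The tail sums of $\rho^\circ$ vanish in columns $0$ and $1$. In columns $2$ and $3$ they vanish outside the thin rows, and on each group they equal
\begin{equation}\label{eq:tails}
-\tfrac1{2K}(0,1,1,1)\qquad\text{and}\qquad-\tfrac1{2K}(0,1,0,1),
\end{equation}
respectively. In columns $4,\dots,m+3$ they lie in $[-1,0]$, and equal $-1$ in rows $0,\dots,m$.

Let $v_l=(3+l,m+1-l)$ for $l=1,\dots,m$. These cells are pairwise incomparable. Define
\[
\rho=\rho^\circ+\big(\ind_{(m+3,0)}-\ind_{(3,0)}\big)+\Box\big([1,3]\times[m+1,m+4K+1]\big)+2\sum_{l=1}^m\Box\{v_l\}.
\]
The second term cancels the tail sums in row $0$. The third adds $1$ to the tail sums in columns $1,2,3$ above row $m$. The fourth changes them from $-1$ to $1$ at each $v_l$. So $\rho$ is a tile. On the thin rows $\rho=\rho^\circ$, and elsewhere $|\rho|\le4$.

\paragraph{Step 2: A hypercube of aligned arrays.} The array $\partial h_k$ is supported on columns $1,2,3$, in the four rows of group $k$ and the row just above them. In these columns it equals, respectively,
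\[
(0,-1,0,1,0),\qquad(1,0,0,0,-1),\qquad(-1,0,1,0,0).
\]
Comparison with \eqref{eq:tails} shows that the tail sums $G$ of $\rho$ equal $1$ wherever $\partial h_k\ne0$. Moreover, $\sum\partial h_k=0$ and $\sum|\partial h_k|=6$. Define $\vartheta$ and $\vartheta_\omega$ by
\[
\partial\vartheta=\frac{H-1}{m}\sum_{l=1}^m\ind_{v_l}+\tau\sum_{k=1}^K|\partial h_k|,\qquad\vartheta_\omega=\vartheta+\tau\sum_{k=1}^K\omega_kh_k .
\]
For every $\omega\in[-1,1]^K$, the array $\partial\vartheta_\omega$ is non-negative and supported on $\{G=1\}$. It has mass $H-1$ on the $v_l$ and mass $1$ on columns $1,2,3$. So $\vartheta_\omega$ is aligned, has norm $H$, and takes values in $[0,H]$. On each $D_k$ it is at least $H-1$. Its top row does not depend on $\omega$.

\paragraph{Step 3: Construction of the distributions.} Give all columns the same width. Give the thin rows height $1/(4K(m+3))$ and the other rows height $1/(m+3)$. Let $\mathcal S$ be the union of the cells with $\rho\ne0$ and the cells with $j\le m$ and $i+j\le m+3$. The latter cells alone have area
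\[
\frac{(m+1)(m+8)}{2(m+3)(m+4)}\ge\frac13 ,
\]
and $\vartheta_\omega$ vanishes on them. Every other cell of $\mathcal S$ lies in some $D_k$, is one of the $v_l$, or lies in columns $0,\dots,3$. Hence $\vartheta_\omega\le1$ on $\mathcal S\setminus\bigcup_kD_k$.

Let $r=4K\rho/32$ on the thin rows and $r=\rho/32$ elsewhere. The integral of $r$ over a cell is then a fixed positive multiple of $\rho$. Also $|r|\le1/8$, and $r=-1/16$ on each $D_k$.

Now stack $N+2$ copies as in lemma \ref{lem:tile}(ii), in bands of equal height. On the first two copies put $\kappa\vartheta$, for some $\kappa\in[0,1]$. On each of the other $N$ copies put $\vartheta_\omega$, with its own $K$ signs. From here on, $\vartheta_\omega$, $r$ and $\mathcal S$ denote the stacked objects, $\omega\in\{-1,1\}^M$ with $M=NK$, and $Q$ is uniform on $\mathcal S$. We have
\begin{equation}\label{eq:norm}
\|\vartheta_\omega\|_v=(N+2\kappa)H,
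\end{equation}
and we choose $\kappa$ so that this equals $a$.

The bounds on $r$ and $\vartheta_\omega$ show that $\sigma(\vartheta_\omega)+r\in[3/8,15/16]$ on $\mathcal S$. So $P_\omega$ is well defined and, with log-odds set to $0$ off $\mathcal S$, belongs to $\mathcal M$. By lemmas \ref{lem:tile} and \ref{lem:cert}, its risk minimizer is $\theta_a^*=\vartheta_\omega$. In particular, $W_a(P_\omega)\le1+e^H\le W$.

\paragraph{Step 4: Checking the testing condition.} The $M$ sets $D_k$ in the last $N$ copies have measure $p\asymp1/(NKH^2)$. Therefore
\[
np\tau^2e^{-2H}\asymp\frac{ne^{-2H}}{aHK^3}\lesssim1,\qquad Mp\tau^2\asymp\frac1{H^2K^2}\asymp H^{-2}e^{4H/3}(a/n)^{2/3},
\]
with absolute constants. Since $e^H\asymp\min\{W,(n/a)^{1/2}\}$, this gives
\[
Mp\tau^2e^{-H}\asymp H^{-2}\psi_n(a,W),\qquad Mp\tau^2\asymp H^{-2}\min\{1,W^{4/3}(a/n)^{2/3}\}.
\]
Part (i) follows from lemmas \ref{lem:assouad} and \ref{lem:cert}, and part (ii) from lemma \ref{lem:assouad}.
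\end{proof}

\subsection{Proof of theorem \ref{thm:uniform}}

\begin{proof}
Let $H=1+\frac12\log(n/a)$, $m=\lceil H\rceil$ and $M=\lfloor a/(4H+2)\rfloor$. The assumption on $a$ ensures that $M\ge1$. Take a grid of equal cells indexed by $\{0,\dots,m+1\}^2$, let $v_l=(l,m+1-l)$, and put
\[
\rho=-\Box\big([1,m+1]^2\big)+2\sum_{l=1}^m\Box\{v_l\},\qquad r=\rho/32 .
\]
Then $\rho$ is a tile and $|\rho|\le4$. Its tail sums equal $1$ at each $v_l$ and $-1$ at the corner cell $z=(m+1,m+1)$. For $u\in[0,1]$, define $\vartheta^u$ by
\[
\partial\vartheta^u=\frac Hm\sum_{l=1}^m\ind_{v_l}-u\ind_z .
\]
This array is aligned and non-negative, has norm $H+u$, and is at most $1$ wherever $\rho>0$. It depends on $u$ only at $z$, where it equals $H-u$ and where $r=-1/32$.

Stack $4M+6$ copies in bands of equal height, and let $Q$ be uniform on the square. On the first six copies put $\kappa\vartheta^0$. Split the others into $M$ groups of four, and on group $k$ put $\vartheta^u,\vartheta^u,\vartheta^{1-u},\vartheta^{1-u}$ with $u=(1+\omega_k)/2$. The total norm is $6\kappa H+M(4H+2)$, which equals $a$ for some $\kappa\in[0,1]$. The values $\sigma(\vartheta_\omega)+r$ lie in $[0,1]$, so lemmas \ref{lem:tile} and \ref{lem:cert} apply.

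Let $D_k$ be the union of the four copies of $z$ in group $k$. The family has the form required in lemma \ref{lem:assouad}, with $\tau=1/2$ and $p\asymp1/(MH^2)$. We have $np\tau^2e^{-2H}\lesssim a/(MH^2)\lesssim1$ and $Mp\tau^2e^{-H}\asymp H^{-2}(a/n)^{1/2}$, which proves the theorem.
\end{proof}

\subsection{Proof of theorem \ref{thm:fixed}}

\begin{proof}
Let $c_0$ be the absolute constant that lemma \ref{lem:assouad} provides in step 4 of the proof of theorem \ref{thm:lower}. Consider the squares $B_k=[1-2^{-k},1-2^{-k-1})\times[2^{-k-1},2^{-k})$, $k\ge0$. Let $P^{(0)}$ have $X$ uniform on $B_0$ and log-odds $0$, and let $n_0=1$. We construct increasing integers $n_k$ and distributions
\[
P^{(k)}=(1-\pi_k)P^{(k-1)}+\pi_k\tilde P_k,\qquad\pi_k=c_04^{-k-1}n_{k-1}^{-3},
\]
where $\tilde P_k$ is one of the distributions of step 3 of that proof, rescaled to $B_k$. Write $t_n=(\log n)^{-3}\psi_n(a_n,e^{a_n})$.

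\paragraph{Step 1: Fitting the earlier squares.} Under $P^{(k-1)}$, the covariate lies in $V=[0,1-2^{-k})\times[2^{-k},1)$. Its density and the log-odds are constant on the cells of a finite grid on $V$. Let $\mathcal V$ be the span of the functions $\ind_{[t,1]}$, with $t$ a lower left corner of one of these cells. Every element of $\mathcal V$ vanishes on $B_k$. The log-odds agree on $V$ with some $\zeta_0\in\mathcal V$. Let $b=\|\zeta_0\|_v$.

For large $n$, carry out the construction of theorem \ref{thm:lower} on $B_k$, with $a=a_n-b$ and $W=1+e^a$, leaving $\kappa$ free. Its constant $\lambda$ does not depend on $\kappa$. Our assumptions on $a_n$ imply $H\to\infty$, so we may assume $H\ge b$. Let $\zeta$ minimize
\[
(1-\pi_k)P^{(k-1)}L(\theta)+\pi_k\lambda\|\theta\|_v
\]
over $\mathcal V$. Since $\zeta_0$ minimizes the first term, $\|\zeta\|_v\le b$. Put $r=\sigma(\zeta_0)-\sigma(\zeta)$ on $V$. The optimality conditions of this finite-dimensional $\ell_1$-penalized problem are
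\[
(1-\pi_k)|P^{(k-1)}[r\ind_{[t,1]}]|\le\pi_k\lambda,\qquad(1-\pi_k)P^{(k-1)}[r\zeta]=\pi_k\lambda\|\zeta\|_v,
\]
for all corners $t$. The inequality extends to all $t$. Indeed, the integral is bilinear in $t$ on each cell, constant in $t_2$ below $V$, and zero when $t_2=1$ or $t_1\ge1-2^{-k}$.

\paragraph{Step 2: Adding the new square.} We have $NH\le a_n-\|\zeta\|_v\le(N+2)H$. By \eqref{eq:norm}, we can choose $\kappa\in[0,1]$ so that $\|\zeta\|_v+\|\vartheta_\omega\|_v=a_n$. The atoms of $\vartheta_\omega$ lie in $B_k$, so $\vartheta_\omega$ vanishes on $V$. The tail sums of a tile vanish in column $0$, so $B_k$ contributes nothing to the integral of $r\ind_{[t,1]}$ when $t_1<1-2^{-k}$. For other $t$ it contributes at most $\pi_k\lambda$ in absolute value. The mixture therefore satisfies \eqref{eq:cert}, with function $\zeta+\vartheta_\omega$, radius $a_n$ and constant $\pi_k\lambda$.

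Apply lemmas \ref{lem:cert} and \ref{lem:assouad}, with $p$ multiplied by $\pi_k$. For some $\omega$, with probability at least $c_0$,
\[
\E_{a_n}(\tilde\theta_n)\gtrsim\pi_k(\log n)^{-2}\psi_n(a_n-b,e^{a_n-b}).
\]
Neither $\pi_k$ nor $b$ depends on $n$, so this bound exceeds $2t_n$ for large $n$. Fix such an $n=n_k>n_{k-1}$ that also satisfies $a_n+1\le n$ and $t_n\ge n^{-2}$. The corresponding $\omega$ defines $P^{(k)}$.

\paragraph{Step 3: Passing to the limit.} The $P^{(k)}$ converge in total variation to a distribution $P_0$ with density at most $4$ and log-odds bounded by $3$. Its distance from $P^{(k)}$ is at most $\sum_{j>k}\pi_j\le c_0n_k^{-3}/4$. At $n=n_k$, losses on $\Theta_{a_n}$ lie in $[0,n]$. Replacing $P^{(k)}$ by $P_0$ thus changes $\E_{a_n}$ by at most $n^{-2}\le t_n$, and changes the probability of any event about the sample by at most $c_0/4$. So under $P_0$, we have $\E_{a_n}(\tilde\theta_n)\ge t_n$ with probability at least $3c_0/4$ at every $n=n_k$, $k\ge1$.
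\end{proof}

\subsection{Proofs of the technical lemmas}\label{sub:tech}

\begin{proof}[Proof of lemma \ref{lem:cert}]
If $\theta\in\Theta_a$ has measure $\nu$, then $Q[r\theta]=\int Q[r\ind_{[t,1]}]\,\nu(dt)\le\lambda a=Q[r\vartheta]$. Hence
\[
P_0L(\theta)-P_0L(\vartheta)=Q\,\kl(\vartheta,\theta)-Q[r(\theta-\vartheta)]\ge Q\,\kl(\vartheta,\theta)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:assouad}]
Let $f$ be $\tilde\theta-\vartheta$ truncated to $[-\tau,\tau]$. Set $\hat\omega_k=1$ if $Q[fh_k]\ge0$ and $\hat\omega_k=-1$ otherwise. If $\hat\omega_k\ne\omega_k$, expanding the square gives
\[
\int_{D_k}(\vartheta+f-\vartheta_\omega)^2\,dQ=\int_{D_k}(f-\tau\omega_kh_k)^2\,dQ\ge p\tau^2 .
\]
On $D_k$, the value $\vartheta+f$ lies between $\vartheta_\omega$ and $\tilde\theta$. Also, $\vartheta+f$ and $\vartheta_\omega$ lie in $[H-2,H+2]$, where $\sigma'\asymp e^{-H}$. Thus
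\[
\kl(\vartheta_\omega,\tilde\theta)\ge\kl(\vartheta_\omega,\vartheta+f)\gtrsim e^{-H}(\vartheta+f-\vartheta_\omega)^2,\qquad|\tilde\theta-\vartheta_\omega|\ge|\vartheta+f-\vartheta_\omega| .
\]
It remains to show that a fixed fraction of the signs is wrong with fixed probability.

Flipping $\omega_k$ changes the conditional probability of $Y=1$ only on $D_k$, and by $\lesssim\tau e^{-H}$. These probabilities lie in $[1/32,31/32]$, so the Kullback--Leibler divergence between the two laws of the sample is at most $Cnp\tau^2e^{-2H}\le CA$, with $C$ absolute. The two error probabilities of any test between them therefore sum to at least $\frac12e^{-CA}$ \citep[lemma 2.6]{Tsy}. Averaging over $\omega$ and $k$, we find an $\omega$ for which the expected fraction of wrong signs is at least $\frac14e^{-CA}$. This fraction lies in $[0,1]$, so it is at least $\frac18e^{-CA}$ with probability at least $\frac18e^{-CA}$.
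\end{proof}

\begin{proof}[Proof of lemma \ref{lem:tile}]
(i) The map $t\mapsto Q[r\ind_{[t,1]}]$ is bilinear on each cell. It equals $\lambda G_{ij}$ at the lower left corner of cell $(i,j)$, and vanishes on the top and right sides of the square. So its absolute value is at most $\lambda$. Moreover, $Q[r\vartheta]=\lambda\sum G\,\partial\vartheta=\lambda\|\vartheta\|_v$.

(ii) Since $G$ vanishes on row $0$, every column of $\rho$ sums to zero. A copy therefore contributes nothing to the tail sums of the copies below it. In an upright copy, the tail sums are $G$. In a reversed copy, the tail sum at the mirror image of corner $(i,j)$ is $G_{i0}-G_{ij}=-G_{ij}$, and the atom there is $-(\partial\vartheta^{(l)})_{ij}$. So the signs still agree. On the boundaries between copies the tail sums vanish. There are no atoms there, because the adjacent rows are equal: top rows by assumption, and bottom rows because an aligned array vanishes on row $0$.
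\end{proof}

\section{Proof of the rate theorem for the enlarged ball}

We show that a truncated exponential risk at radius $a+1$ can be large only if the extra unit of variation lowers the risk, and that this gain pays for the extra estimation error. We need the following consequence of Faà di Bruno's formula; compare \citet{BO}.

\begin{lemma}\label{lem:comp}
Let $b\ge1$, and let $\phi$ be smooth, with $\phi(0)=0$ and $\|\phi^{(j)}\|_\infty\le A$ for $1\le j\le d$. If $\theta\in\bar\Theta_b$, then $\phi\circ\theta\in\bar\Theta_{C_dAb^d}$, where $C_d$ is the number of partitions of $\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
Since $\phi$ is Lipschitz, we may assume that $\theta\in\Theta_b$, with measure $\nu$. Let $F$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. The functions
\[
f_\delta(x)=\int\prod_{l=1}^dF\Big(\frac{x_l-t_l}\delta\Big)\,\nu(dt)
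\]
are smooth on $\mathbb R^d$, and converge boundedly and pointwise to $\theta$ on the cube as $\delta\downarrow0$. For a set of coordinates $I$, the mixed derivative $|\partial_If_\delta|$ is bounded by a function of $x_I$ alone whose integral is at most $b$. Summing over the partitions $\Pi$ of $\{1,\dots,d\}$,
\[
\partial_1\cdots\partial_d(\phi\circ f_\delta)=\sum_\Pi\phi^{(|\Pi|)}(f_\delta)\prod_{I\in\Pi}\partial_If_\delta ,
\]
so this derivative has $L_1$ norm at most $C_dAb^d$. The function $\phi\circ f_\delta$ vanishes when some coordinate is below $-\delta$. On the cube it is therefore the distribution function of the measure on $[-\delta,1]^d$ with this density. Pushing that measure forward by $t\mapsto\max(t,0)$ shows that $\|\phi\circ f_\delta\|_v\le C_dAb^d$. Now let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:enlarge}]
Let $b=a+1$. We use the notation $U$, $w$, $g$ and $\E$ of appendix \ref{app:upper} with radius $b$, which at most doubles $\epsilon_n$. Let $R(u)=\inf_{\Theta_u}P_0L$ and $\Delta=R(a)-R(b)\ge0$. The quantity to be bounded is $E\,\E-\Delta$.

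\paragraph{Step 1: Bounding the truncated exponential risk.} For $T\ge1$, let $W^T=P_0\min\{w,T\}$ and
\[
\phi(u)=T\big\{\sigma(u-\log T)-\sigma(-u-\log T)\big\}.
\]
The function $\phi$ is odd. By lemma \ref{lem:comp}, $\phi\circ\theta_b^*\in\bar\Theta_B$ for some $B\lesssim Tb^d$. Since $R$ is convex, for $t\ge0$,
\[
P_0L(\theta_b^*-t\,\phi\circ\theta_b^*)\ge R(b+tB)\ge R(b)-tB\Delta .
\]
Differentiating at $t=0$ gives $P_0[\phi(U)/(1+e^U)]\ge-B\Delta$.

For $u\ge0$ we have $0\le\phi(u)\le e^u$ and $\phi(u)\ge\frac12\min\{e^u,T\}-1$. If $U\ge0$, then $w\le2$ and $\phi(U)/(1+e^U)\le1$. If $U<0$, then $\phi(U)/(1+e^U)\le-\frac12\phi(-U)\le\frac34-\frac14\min\{w,T\}$. In both cases,
\[
\frac{\phi(U)}{1+e^U}\le\frac32-\frac14\min\{w,T\}.
\]
Hence $W^T\le6+4B\Delta$.

\paragraph{Step 2: Choosing the offset.} Split $P_0g^-$ according to whether $w\le T$. Lemma \ref{lem:curv}, the Cauchy--Schwarz inequality and the bound $\log w\le b+1$ give
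\[
P_0g^-\le(2W^T\E)^{1/2}+(b+1)W^T/T .
\]
Take $T=(b+1)/s$ with $0<s\le1/2$. Then $4sP_0g^-\le\E/2+20s^2W^T$. By \eqref{eq:basic} and step 1, there is a constant $C'\ge1$, depending only on $d$, such that
\[
E\,\E\le C'\big(s^2+sb^{d+1}\Delta+\epsilon_n/s\big).
\]
Choose $s=\min\{\epsilon_n^{1/3},\,1/(C'b^{d+1})\}$, which is at most $1/2$. The term involving $\Delta$ is then at most $\Delta$, and we conclude that $E\,\E-\Delta\lesssim\epsilon_n^{2/3}+a^{d+1}\epsilon_n$.
\end{proof}

\end{document}
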